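# The Optimal Length of Honest Confidence Intervals in Linear Regression With Mismatched Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When two files are linked, errors are likely to depend on the predictors, and the analyst knows at best an upper bound $K$ on their number $k$. We determine how short a valid confidence interval for a regression coefficient can then be. For a Gaussian design of fixed dimension and an unknown noise level $\sigma$, the optimal length is of order
$$\sigma\left(\frac1{\sqrt n}+\min\left\{\frac{K^{3/4}(k+\sqrt n)^{1/4}}{n\sqrt{\log(e+k^2/n)}},\ (1+\mathrm{SNR})^{-1/4}\right\}\right),$$
up to a logarithmic factor in the last term only. Intervals as short as the oracle's therefore require $K\lesssim\sqrt n$ or a signal-to-noise ratio (SNR) of about $n^2$. At moderate SNR, tolerating a fixed fraction of mismatches forces length $\sigma n^{-1/8}$, even on perfectly matched data. The lower bound uses a random swapping process that rotates the apparent regression vector without altering a single response value.

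## 1 Introduction

Regression is often run on a file assembled from two sources, one holding the predictors and the other the responses. Some of the assembled pairs are wrong. The resulting problem goes back to work on broken samples (DeGroot et al., 1971) and on regression after record linkage (Lahiri & Larsen, 2005).

Much of the modern theory concerns recovering the permutation or estimating the coefficients (Pananjady et al., 2018; Slawski & Ben-David, 2019). Uncertainty quantification is more recent. Slawski et al. (2021) give asymptotic intervals when the mismatches are uniformly random. Ota & Imaizumi (2026) construct sets with finite-sample coverage bounds for a fixed design and any sufficiently sparse permutation.

Our starting point is *Uncertainty Quantification in Linear Regression With Mismatched Data*, cited below as [UQ]. It treats the permutation as a parameter, assumes only an upper bound on the number of mismatches, and derives a generalized fiducial distribution. In its simulations, the intervals are about as short as those of an oracle who knows the matching.

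None of these works determines how short a valid interval can be. We answer that question when the permutation may depend on the predictors. This allows for linkage errors between records that resemble each other. It is also the setting that any guarantee conditional on the design must handle.

### 1.1 Contributions

- We find the optimal length as a function of the sample size, the actual and tolerated numbers of mismatches, and the SNR (Theorem 4.1).
- We construct one confidence set that attains this length without knowing $k$, $\sigma$ or the SNR (Theorem 4.2).
- We prove the lower bound using true permutations, in every dimension (Theorem 4.3). If $K\gg\sqrt n$ and the SNR is below $n^2$ by a logarithmic factor, any method with oracle accuracy on clean data has worst-case coverage tending to zero (Corollary 4.4).

### 1.2 Problem Definition

We observe $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)^T$ and
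$$y_i=\boldsymbol x_{\pi(i)}^T\boldsymbol\beta+\sigma e_i,\qquad \boldsymbol x_i\overset{\text{i.i.d.}}\sim N(0,\boldsymbol I_p),\qquad e_i\overset{\text{i.i.d.}}\sim N(0,1).\tag{1}$$
The noise is independent of $(\boldsymbol X,\pi)$. The conditional law $\nu$ of the permutation $\pi$ given $\boldsymbol X$ is the *mismatch mechanism*. Let $\mathcal M_k$ be the class of mechanisms that always move at most $k$ indices. We write $P_{\boldsymbol\beta,\sigma,\nu}$ for the law of $(\boldsymbol X,\boldsymbol y)$, and $\mathrm{SNR}=\|\boldsymbol\beta\|^2/\sigma^2$.

### 1.3 Outline

Section 2 defines the optimal length and reviews the closest results. Section 3 describes the method, and Section 4 states the theorems. Section 5 concludes. The proofs are in the appendices.

### 1.4 Notation

Throughout, $L=\log n$ and
$$\rho=\rho(k,K)=\frac{K^{3/4}(k+\sqrt n)^{1/4}}{n\sqrt{\log(e+k^2/n)}}.$$
The $N(0,s^2)$ density is $\varphi_s$, and TV is total variation distance. Positive and negative parts are written $x^+$ and $x^-$. A power of two may have a negative exponent. The constants $c,C$ can change from line to line.

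## 2 Introduction to Honest Inference

Following Li (1989), call an interval CI *honest over* $\mathcal M_K$ if $P_{\boldsymbol\beta,\sigma,\nu}(\beta_1\in\mathrm{CI})\ge1-\alpha$ for all $\boldsymbol\beta$, $\sigma$ and $\nu\in\mathcal M_K$. An interval that is valid given $\boldsymbol X$, for every permutation moving at most $K$ indices, is honest in this sense.

We would like the interval to be short when only $k\le K$ pairs are in fact mismatched. Let $\ell^*(k,K,S)$ be the infimum of the numbers $r$ for which some honest interval satisfies
$$P_{\boldsymbol\beta,\sigma,\nu}(|\mathrm{CI}|\le r\sigma)\ge1-\alpha\qquad\text{whenever }\nu\in\mathcal M_k\text{ and }\mathrm{SNR}\ge S.$$

The closest results concern a Gaussian location model in which a fraction $\epsilon$ of the means is shifted arbitrarily. Kotekal & Gao (2024) found the estimation rate, building on the Fourier methods of Cai & Jin (2010). For unknown variance and a fixed tolerated fraction at most $1/3$, Wang et al. (2026) obtained intervals of length $\sigma\{n^{-1/8}+\epsilon^{1/4}/\sqrt{\log(e+n\epsilon^2)}\}$ and a lower bound of $\sigma n^{-1/8}$. We use three ideas from these papers: certifying a candidate through trigonometric moments, matching low-order moments, and matching Fourier transforms on an interval.

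Their lower bounds do not transfer to (1), because a permutation must preserve the whole multiset of responses. This constraint carries information (Bai & Hsing, 2005), enough for consistent estimation in fixed dimension once the SNR diverges (Gong et al., 2026). Theorem 4.1 shows when it starts to help.

## 3 Honest Inference for Mismatched Data

We invert two tests of the hypothesis $\boldsymbol\beta=\boldsymbol b$. Let $r_i(\boldsymbol b)=y_i-\boldsymbol x_i^T\boldsymbol b$. Let $\hat s(\boldsymbol b)$ be the smallest power of two that is at least $4\,\mathrm{median}_i|r_i(\boldsymbol b)|$.

### 3.1 A Test Based on the Recorded Pairs

Fix a $1/2$-net $\mathcal U$ of the unit sphere with $|\mathcal U|\le5^p$. Define
$$A(t,\boldsymbol b)=\frac1n\sum_i\cos\{tr_i(\boldsymbol b)\},\qquad D_{\boldsymbol u}(t,\boldsymbol b)=\frac1n\sum_i\mathrm{sgn}(\boldsymbol u^T\boldsymbol x_i)\sin\{tr_i(\boldsymbol b)\},$$
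and $\zeta_j^2=\frac2n\log\{48\cdot2^j(|\mathcal U|+2)/\alpha\}$. The candidate $\boldsymbol b$ passes if, for all $\boldsymbol u\in\mathcal U$ and integers $j\ge0$, with $t=2^j/\hat s(\boldsymbol b)$,
$$|D_{\boldsymbol u}(t,\boldsymbol b)|\le\zeta_j+(K/n)^{3/4}\Big[3\big\{A(2t,\boldsymbol b)-A(t,\boldsymbol b)^4+5\zeta_j\big\}^+\Big]^{1/4}.\tag{2}$$
The population version of $A(2t)-A(t)^4$ vanishes for centered Gaussian residuals of any variance. The allowance for bias in (2) is thus set by how non-Gaussian the residuals look.

### 3.2 A Test That Ignores the Pairing

Let $\psi(r)=\int_{1/2}^1\sin(tr)\,dt$ and
$$U(\boldsymbol b,s)=\frac1n\sum_{i=1}^n\sum_{l=1}^n\boldsymbol x_l\,\psi\Big(\frac{y_i-\boldsymbol x_l^T\boldsymbol b}{s}\Big).$$
The sum runs over all pairs, so it contains every correct one. Because $\psi$ has no low frequencies, the incorrect pairs nearly cancel. The candidate passes if $\|\boldsymbol b\|<\hat s(\boldsymbol b)L$, or if
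$$\|U(\boldsymbol b,\hat s(\boldsymbol b))\|\le C_1\big\{n^{-1/2}+(\hat s(\boldsymbol b)/\|\boldsymbol b\|)^{1/2}\big\}.\tag{3}$$
Here $C_1$ is a sufficiently large constant depending on $p$ and $\alpha$.

### 3.3 Inference With the Two Tests

Let $\widehat{\mathcal C}$ be the set of candidates that pass both tests. The interval for a coefficient is the convex hull of the corresponding projection of $\widehat{\mathcal C}$.

## 4 Theoretical Properties

**Theorem 4.1.** *Fix $p\ge2$ and $\alpha\in(0,1/4)$. There are positive $c,C,n_0$, depending only on $p$ and $\alpha$, such that for all $n\ge n_0$, $0\le k\le K\le n/200$ and $S\ge0$,*
$$c\Big(\frac1{\sqrt n}+\min\Big\{\rho,\frac{(1+S)^{-1/4}}{L^3}\Big\}\Big)\le\ell^*(k,K,S)\le C\Big(\frac1{\sqrt n}+\min\big\{\rho,(1+S)^{-1/4}\big\}\Big).$$

The bounds agree up to constants whenever $\rho\lesssim(1+S)^{-1/4}L^{-3}$, and up to $L^3$ in all cases. Table 1 lists some regimes.

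Table 1: The optimal length, in units of $\sigma$.

| Mismatches | SNR | Order of $\ell^*$ |
|---|---|---|
| $K\lesssim\sqrt n$ | any $S$ | $n^{-1/2}$ |
| any $k\le K$ | $S\gtrsim n^2$ | $n^{-1/2}$ |
| $k\le\sqrt n\le K$ | $S$ bounded | $K^{3/4}n^{-7/8}$ |
| $k=0$, $K\asymp n$ | $S\le\sqrt n/L^{12}$ | $n^{-1/8}$ |
| $k=0$, $K\asymp n$ | $\sqrt n\le S\le n^2$ | $S^{-1/4}$, up to $L^3$ |

Theorem 4.1 follows from the next two results.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, $P_{\boldsymbol\beta,\sigma,\nu}(\boldsymbol\beta\in\widehat{\mathcal C})\ge1-\alpha$ for all $\boldsymbol\beta$, $\sigma$ and $\nu\in\mathcal M_K$. If $\nu\in\mathcal M_k$, then with probability at least $1-\alpha$,*
$$\sup_{\boldsymbol b\in\widehat{\mathcal C}}\|\boldsymbol b-\boldsymbol\beta\|\le C\sigma\big(n^{-1/2}+\min\{\rho,(1+\mathrm{SNR})^{-1/4}\}\big).$$

**Theorem 4.3.** *For every $\delta\in(0,1)$ there are positive $c,n_0$, depending only on $\delta$, with the following property. Let $n\ge n_0$, $p\ge2$ and $0\le k\le K\le n$. Let $(\boldsymbol\beta,\sigma)$ have $\mathrm{SNR}\ge L$, and let $\boldsymbol u\perp\boldsymbol\beta$ be a unit vector. Then there are $(\boldsymbol\beta',\sigma')$, $\nu\in\mathcal M_k$ and $\nu'\in\mathcal M_K$ such that*
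$$\mathrm{TV}(P_{\boldsymbol\beta,\sigma,\nu},P_{\boldsymbol\beta',\sigma',\nu'})\le\delta,\qquad|\boldsymbol u^T(\boldsymbol\beta'-\boldsymbol\beta)|\ge c\sigma\big(n^{-1/2}+\min\{\rho,\mathrm{SNR}^{-1/4}L^{-2}\}\big).$$

The proof is in Appendix C. We start from correctly matched data and swap pairs of responses at random times, at rates that depend on $\boldsymbol X$. The rates are chosen so that the data look as if the regression vector were rotating and the noise were growing.

Lemma A.4 bounds the dependence that the swaps create. Comparisons with product measures are known for uniformly random permutations (Han & Niles-Weed, 2024; Liang & Han, 2025). We need one for strongly non-uniform permutations, and obtain it by a generator comparison in the style of Liggett (1985, Chapter VIII).

**Corollary 4.4.** *Let $K/\sqrt n\to\infty$. Consider a sequence $(\boldsymbol\beta,\sigma)$, in any dimensions $p\ge2$, with $\beta_1=0$ and $L\le\mathrm{SNR}\le n^2/L^9$. Suppose that, on correctly matched data, an interval lies within $O_P(\sigma/\sqrt n)$ of $\beta_1$. Then its smallest coverage probability, over all parameters and all $\nu\in\mathcal M_K$, tends to zero.*

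The corollary applies to fiducial, Bayesian and frequentist intervals alike. The consistency theorem of [UQ] holds the permutation fixed while the design is drawn, and assumes $\mathrm{SNR}\gtrsim K^3\log(n/K)$. The choice $K=n^{0.6}$, $\mathrm{SNR}=n^{1.9}$ meets that assumption and also those of the corollary. That SNR condition therefore cannot justify oracle intervals conditionally on the design.

## 5 Conclusion

When mismatches can depend on the predictors, a valid interval must allow for those that could have occurred as well as those that did. The length depends on the two counts mainly through $K^{3/4}(k+\sqrt n)^{1/4}$. This holds until the SNR is so high that the unordered responses give a better rate than the recorded pairs.

The result has limitations. The upper bound is for fixed $p$, and its constants, including $1/200$, are not optimized. The procedure is designed to establish the rate and has not been evaluated numerically. The logarithmic gap in the SNR term remains, and it also affects values of $k$ within a polylogarithmic factor of $n$. The lower bound does not apply when the mismatches are known to be independent of the design.

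## A Lemmas

**Lemma A.1.** *Let at most $K\le n/10$ of the numbers $\theta_1,\dots,\theta_n$ be nonzero, and let* av *denote the average over $i$. Then*
$$(\mathrm{av}|\sin\theta_i|)^4\le3(K/n)^3\{\mathrm{av}\cos2\theta_i-(\mathrm{av}\cos\theta_i)^4\}.$$

*Proof.* Put $d_i=1-\cos\theta_i$, $a=\mathrm{av}\,d_i$ and $q=\mathrm{av}\,d_i^2$. By Cauchy–Schwarz, $a^2\le(K/n)q$. The expression in braces equals
$$1-4a+2q-(1-a)^4\ge2q-6a^2\ge1.4\,q.$$
Since $\sin^2\theta_i\le2d_i$, Hölder's inequality gives $(\mathrm{av}|\sin\theta_i|)^4\le4(K/n)^3q$. □

**Lemma A.2.** *Let $Z$ be a random smooth function on a unit ball or unit cube in $\mathbb R^d$. If $\mathbb E|\partial^mZ|^2\le M$ at every point for all $|m|\le d$, then $\mathbb E\sup|Z|^2\le C_dM$.*

*Proof.* Take expectations in the Sobolev inequality $\sup|Z|^2\le C_d\sum_{|m|\le d}\int|\partial^mZ|^2$. □

**Lemma A.3.** *Let $\|\boldsymbol\beta\|\ge\sigma L$ and fix $s\in[\sigma,16\sigma]$. There are numbers $g_{\boldsymbol b}\ge1/200$ such that, for $n\ge n_0(p)$ and every mechanism,*
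$$\mathbb E\sup_{\|\boldsymbol b-\boldsymbol\beta\|\le\sigma}\|U(\boldsymbol b,s)+g_{\boldsymbol b}(\boldsymbol b-\boldsymbol\beta)/\sigma\|^2\le C_p\big(n^{-1}+\sigma/\|\boldsymbol\beta\|\big).$$

*Proof.* Take $\sigma=1$. Reordering the responses does not change $U$, so we may assume that there are no mismatches. The terms with $i=l$ form an i.i.d. average with mean $-g_{\boldsymbol b}(\boldsymbol b-\boldsymbol\beta)$, where
$$g_{\boldsymbol b}=\frac1s\int_{1/2}^1t\exp\Big\{-\frac{t^2(1+\|\boldsymbol b-\boldsymbol\beta\|^2)}{2s^2}\Big\}dt\ge\frac1{200}.$$
Each derivative in $\boldsymbol b$ of this average, up to order $p$, has variance at most $C/n$.

A coordinate of a derivative of the remaining sum has the form $n^{-1}\sum_{i\ne l}H(y_i,\boldsymbol x_l)$. Here $H(y,\boldsymbol x)=\pm s^{-m}P(\boldsymbol x)\psi^{(m)}((y-\boldsymbol x^T\boldsymbol b)/s)$ for a monomial $P$. The function $\psi^{(m)}$ is square integrable, and the density of $y$ is at most $1/\|\boldsymbol\beta\|$. Hence $\mathbb EH^2\le C/\|\boldsymbol\beta\|$ for independent $y$ and $\boldsymbol x$.

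All frequencies of $\psi^{(m)}$ have modulus in $[1/2,1]$. The Gaussian characteristic function therefore bounds the $L^2$ norms of $\mathbb E[H|y]$ and $\mathbb E[H|\boldsymbol x]$ by $Ce^{-c\|\boldsymbol\beta\|^2}\le n^{-2}$. After these projections are removed, the sum is a degenerate U-statistic with second moment at most $2\mathbb EH^2$. Apply Lemma A.2. □

**Lemma A.4.** *For $a=1,\dots,n$ and $t\in[0,1]$, let $f_a=f_a^t$ be positive densities that are continuously differentiable in $t$ as elements of $L^1$. Let $c_{ab}(t)=c_{ba}(t)\ge0$ be integrable. Draw a vector from $\prod_af_a^0$, and swap its coordinates $a$ and $b$ at the times of independent Poisson processes with rates $c_{ab}(t)$, $a<b$. The law $H_1$ of the vector at time one satisfies*
$$\mathrm{TV}\Big(H_1,\prod_af_a^1\Big)\le\frac12\int_0^1(\mathcal E_1+\mathcal E_2)^{1/2}dt,$$
*where, with $\|g\|_a^2=\int g^2/f_a$,*
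$$\mathcal E_1=\sum_a\Big\|\sum_bc_{ab}(f_b-f_a)-\partial_tf_a\Big\|_a^2,\qquad\mathcal E_2=\sum_{a<b}c_{ab}^2\|f_b-f_a\|_a^2\|f_a-f_b\|_b^2.$$

*Proof.* Let $G_t=\prod_af_a^t(y_a)$ and $h_{ab}=f_b/f_a-1$. Swapping $y_a$ and $y_b$ multiplies $G_t$ by $\{1+h_{ab}(y_a)\}\{1+h_{ba}(y_b)\}$. The generator $\mathcal L_t$ of the swaps thus satisfies
$$\frac{\mathcal L_tG_t-\partial_tG_t}{G_t}=\sum_a\Big\{\sum_bc_{ab}h_{ab}-\frac{\partial_tf_a}{f_a}\Big\}(y_a)+\sum_{a<b}c_{ab}h_{ab}(y_a)h_{ba}(y_b).$$
Every univariate factor is centered under $G_t$, so the summands are orthogonal. It follows that $\|\mathcal L_tG_t-\partial_tG_t\|_1\le(\mathcal E_1+\mathcal E_2)^{1/2}$. By Duhamel's formula, $H_1-G_1=\int_0^1V_t(\mathcal L_tG_t-\partial_tG_t)\,dt$, where the evolution $V_t$ from time $t$ to time one is an $L^1$ contraction. □

**Lemma A.5.** *Let $F(z)$ be a mixture of the densities $y\mapsto\varphi_s(y-mz)$ over $0\le m\le1\le s$, with a mixing law that does not depend on $z$. For real $z$, put $\|g\|^2=\int|g|^2/F(z)$. Then $\zeta\mapsto F(z+\zeta)$ is entire in this norm, and $\|F(z+\zeta)\|^2\le e^{|\zeta|^2}$. For real $u$, $\|F(z+u)-F(z)\|^2\le e^{u^2}-1$.*

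*Proof.* For one component the squared norm equals $\exp(m^2|\zeta|^2/s^2)$. The bound passes to mixtures because $(g,f)\mapsto|g|^2/f$ is convex. Pointwise analyticity and local boundedness give analyticity in norm. Finally, $\|F(z+u)-F(z)\|^2=\|F(z+u)\|^2-1$. □

## B Proof of Theorem 4.2

Constants in this section depend only on $p$ and $\alpha$. Write $\epsilon=k/n$, $\boldsymbol d=\boldsymbol b-\boldsymbol\beta$ and $s(\boldsymbol b)^2=\sigma^2+\|\boldsymbol d\|^2$.

**Step 1: the scale.** At unmoved indices, $r_i(\boldsymbol b)$ equals the clean residual $\sigma e_i-\boldsymbol x_i^T\boldsymbol d\sim N(0,s(\boldsymbol b)^2)$. Slabs in $\mathbb R^{p+1}$ form a VC class. So for large $n$, with probability at least $1-\alpha/4$, the empirical distribution function of $|r_i(\boldsymbol b)|/s(\boldsymbol b)$ is within $0.15$ of that of $|N(0,1)|$, for all $\boldsymbol b$. Its median then lies in $[1/4,1]$, and
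$$s(\boldsymbol b)\le\hat s(\boldsymbol b)<8s(\boldsymbol b)\quad\text{for all }\boldsymbol b.\tag{4}$$
In particular, $\hat s(\boldsymbol\beta)$ takes one of three deterministic values.

**Step 2: coverage.** Given $(\boldsymbol X,\pi)$, we have $r_i(\boldsymbol\beta)=\gamma_i+\sigma e_i$ with at most $K$ nonzero $\gamma_i$. Put $g=e^{-t^2\sigma^2/2}$. At $\boldsymbol b=\boldsymbol\beta$, the conditional means of $A(t)$ and $A(2t)$ are $g\,\mathrm{av}\cos t\gamma_i$ and $g^4\,\mathrm{av}\cos2t\gamma_i$. The conditional mean of $D_{\boldsymbol u}(t)$ is at most $g\,\mathrm{av}|\sin t\gamma_i|$ in modulus. By Lemma A.1, these means satisfy (2) with $\zeta_j$ replaced by zero.

By Hoeffding's inequality, each statistic is within $\zeta_j$ of its mean except with probability $2e^{-n\zeta_j^2/2}$. Summing over $j$, the three scales and the $|\mathcal U|+2$ statistics gives $\alpha/4$. Outside this event, $\boldsymbol\beta$ passes (2).

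If $\|\boldsymbol\beta\|<\sigma L$, then $\boldsymbol\beta$ passes the second test by (4). Otherwise, Lemma A.3 and Markov's inequality show that, for large $C_1$, it fails at one of the three scales with probability at most $\alpha/4$. This proves coverage.

**Step 3: uniform approximation.** Let $T=\max\{1,\frac13\sqrt{\log(e+k^2/n)}\}$ and $\zeta=C\sqrt{T/n}$. Let $A^0,D^0_{\boldsymbol u}$ be the expectations of the statistics computed from the clean residuals. We claim that, with probability at least $1-\alpha/4$,
$$|A-A^0|\le4\epsilon g+\zeta,\qquad|D_{\boldsymbol u}-D_{\boldsymbol u}^0|\le4\epsilon g+\zeta\tag{5}$$
for all $\boldsymbol u\in\mathcal U$, all powers of two $t\le2T/\sigma$, and all $\boldsymbol b$ with $t\|\boldsymbol d\|\le2$.

The clean statistics are i.i.d. averages of smooth functions of $(t\sigma,t\boldsymbol d)$. This parameter ranges over at most $CT$ unit cubes, so Lemma A.2 and Markov's inequality bound their deviations by $\zeta/2$.

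Now consider the difference between an observed statistic and its clean version. If $t\sigma\le1$, it is at most $2\epsilon\le4\epsilon g$. There are at most $2T$ other values of $t$. For each, the difference has conditional mean at most $2\epsilon g$ in modulus given $(\boldsymbol X,\pi)$. After centering, its derivatives in $t\boldsymbol d$ have second moments at most $C/n$. A second use of Lemma A.2 proves (5).

**Step 4: the first test localizes $\boldsymbol b$.** Suppose $\boldsymbol b$ passes (2). Take the largest $t=2^j/\hat s(\boldsymbol b)$ with $t\|\boldsymbol d\|\le1$ and $t\sigma\le T$. By (4), $1\le2^j\le16T$. Enlarging the constant in $\zeta$, we have $\zeta_j\le\zeta$.

Since $A^0(2t)=A^0(t)^4$ and $0\le A^0(t)\le g$, (5) and the convexity of $x^4$ give
$$A(2t,\boldsymbol b)-A(t,\boldsymbol b)^4\le20\epsilon g^4+5\zeta.$$
Choose $\boldsymbol u\in\mathcal U$ with $\boldsymbol u^T\boldsymbol d\ge\|\boldsymbol d\|/2$. For $Z\sim N(0,1)$, the inequality $\sin x\ge x-x^3/6$ on $x\ge0$ gives
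$$|D^0_{\boldsymbol u}|\ge g\,e^{-1/2}\,\mathbb E\sin(t\,\boldsymbol u^T\boldsymbol d\,|Z|)\ge g\,t\|\boldsymbol d\|/7.$$
By the choice of $T$,
$$\zeta/g^4\le Cn^{-1/2}(1+k/\sqrt n)^{1/2}\le\epsilon':=\epsilon+Cn^{-1/2}.$$
Substituting these bounds into (2) and dividing by $g$ yields
$$t\|\boldsymbol d\|\le42\epsilon'+22(K/n)^{3/4}\epsilon'^{1/4}.$$
For $K\le n/200$ and large $n$, the right side is below $1/2$. Maximality of $t$ then forces $t\sigma>T/2$. Consequently
$$\|\boldsymbol d\|\le\sigma\qquad\text{and}\qquad\|\boldsymbol d\|\le C\sigma(n^{-1/2}+\rho).\tag{6}$$

**Step 5: the second test.** We always have $\rho\le C/\sqrt L$. If $\|\boldsymbol\beta\|<17\sigma L$, this gives $\rho\le C(1+\mathrm{SNR})^{-1/4}$, and (6) suffices.

Otherwise, (4) and (6) imply $\hat s(\boldsymbol b)\in[\sigma,16\sigma)$ and $\|\boldsymbol b\|\ge\hat s(\boldsymbol b)L$ for every $\boldsymbol b\in\widehat{\mathcal C}$. Thus (3) holds. Lemma A.3, applied at the four possible scales, gives $\|\boldsymbol d\|\le C\sigma(n^{-1/2}+\mathrm{SNR}^{-1/4})$ for all such $\boldsymbol b$, except with probability $\alpha/4$. □

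## C Proof of Theorem 4.3

In this section $c$ and $C$ are absolute constants, and $n$ is large.

**Step 1: parameters.** With no mismatches, adding $\delta\sigma\boldsymbol u/\sqrt n$ to $\boldsymbol\beta$ gives Kullback–Leibler divergence $\delta^2/2$. This proves the theorem when the minimum in its statement is at most $2n^{-1/2}$.

Otherwise, multiply $k$ and $K$ by a common factor in $(0,1]$ so that $\rho$ equals that minimum. They need not remain integers. Then
$$2n^{-1/2}<\rho\le\mathrm{SNR}^{-1/4}L^{-2},\tag{7}$$
which forces $K\ge\sqrt n$.

Let $k_*=\max(k,\sqrt n)$, and let $T$ be the smallest power of two with $T^2\ge1+50\log(k_*/\sqrt n)$. For a small $c_0=c_0(\delta)\le1$ and a large absolute constant $C_0$, set
$$\kappa=\frac{c_0K}n,\quad\tau=\frac{(k_*/K)^{1/4}}T,\quad\Delta=\frac{4\kappa\tau}{15},\quad v=\frac{2\kappa\tau^2}3,\quad\eta=\kappa\tau^4,\quad\mu=C_0\eta T^4\,1\{k>\sqrt n\}.$$
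These satisfy $\Delta\asymp c_0\rho$, $\tau T\le1$, $\eta+v\le C\Delta\tau$, and
$$\mu T\le C\Delta L,\qquad n\mu\le Cc_0k,\qquad\sqrt n\,\eta e^{-T^2/50}\le c_0,\qquad\tau^{-2}\le\tau^{-4}\le CK/\sqrt n.\tag{8}$$

For $B>0$ and $r\ge0$, let $m_r=e^{-r/(2B^2)}$ and $s_r^2=B^2(1-m_r^2)\le r$. The ratio $m_v^2B^2/(1+s_v^2)$ is continuous in $B$ and lies in $[(B^2-1)/2,B^2]$. We can therefore choose $B^2\in[\mathrm{SNR},3\,\mathrm{SNR}]$ to make it equal to the SNR. After rotating the predictors and rescaling the response, we may assume
$$\boldsymbol u=(1,0,0,\dots),\qquad\boldsymbol\beta=(0,m_vB,0,\dots),\qquad\sigma^2=1+s_v^2.$$
By (7),
$$\sqrt L\le B\le n/L^4,\qquad\Delta^2BL^4\le Cc_0^2.\tag{9}$$
Let $\phi_t=(t-1)\Delta/B$. We take $\boldsymbol\beta'=B(\sin\phi_0,\cos\phi_0,0,\dots)$ and $\sigma'=1$. Then $|\beta_1'|\ge\Delta/2\ge c\,c_0\sigma\rho$, which is the required separation.

**Step 2: a path of product laws.** Define
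$$z_a(t)=B(x_{a1}\sin\phi_t+x_{a2}\cos\phi_t),\qquad w_a(t)=x_{a1}\cos\phi_t-x_{a2}\sin\phi_t.$$
At each time, $z_a\sim N(0,B^2)$ and $w_a\sim N(0,1)$ are independent, and $\dot z_a=\Delta w_a$.

Let $O_rh(z)=\mathbb Eh(m_rz+s_rZ)$, with $Z\sim N(0,1)$, be the Ornstein–Uhlenbeck semigroup. Its generator is $\mathcal N=\frac12\partial_z^2-\frac z{2B^2}\partial_z$. Denote its transition density by $o_r(z,z')$. For $0\le j\le\log_2T$, choose $r_j$ with $s_{r_j}=2^{-j-2}$, and put
$$\mu_j=\mu2^j/T,\qquad\Lambda=\sum_j\mu_j(O_{r_j}-\mathrm{Id}).$$

Let $F_0(z)$ be the $N(z,1)$ density. Define $F_t=O_{vt}e^{t\Lambda}F_0$, with the operators acting on $z$, and let $f_a^t=F_t(z_a(t))$. Each $F_t$ is a mixture of the $O_rF_0$, so Lemma A.5 applies. Since $\Lambda$ commutes with the semigroup,
$$\partial_tf_a^t=(\Delta w_a\partial_z+v\mathcal N+\Lambda)F_t(z_a).\tag{10}$$
Given $\boldsymbol X$, the product $\prod_af_a^0$ is the law of correctly matched responses with parameters $(\boldsymbol\beta',\sigma')$. We construct rates $c_{ab}=c^{(1)}_{ab}+c^{(2)}_{ab}+c^{(3)}_{ab}$ that follow this path. In Steps 3 to 5 the time $t$ is fixed and suppressed.

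Let $Q=(n-1)\varphi_B$. Let $R$ be the largest integer with $Q(R)\ge L^2$, and put
$$I=[-R,R],\qquad I_1=\{z\in I:\tau Q(z)\ge1\}.$$
By (9), $1\le R\le B\sqrt{2L}\le\sqrt2B^2$. Thus $|(\log Q)'|\le2$ within distance $5$ of $I$, and $Q(R)\le CL^2$. Gaussian tail bounds give
$$\int_{\tau Q<1}Q\le CB/\tau,\qquad\int_{|z|>R}Q(z)e^{z^2/B^4}dz\le CBL^2.\tag{11}$$

For a pair of records with coordinates $(z,w)$ and $(z',w')$, write $u=z'-z$ and $\lambda=z/(2B^2)$. The symmetric function $\omega(z,z')=e^{u^2/(4B^2)}\{Q(z)Q(z')\}^{-1/2}$ satisfies
$$\omega(z,z')Q(z')=e^{-\lambda u}.\tag{12}$$

**Step 3: the first two layers of swaps.** The first layer produces the drift $\Delta w$ and the variance $v$. Let $\langle w\rangle=\max(1,|w|)$, $\xi=u\langle w\rangle/\tau$, and
$$q_1(u;w)=\frac{\kappa\langle w\rangle^3}\tau\Big\{1+\frac w{\langle w\rangle}\,\frac{5\xi-7\xi^3}2\Big\}1\{|\xi|\le1\}.$$
This is nonnegative because $|5\xi-7\xi^3|\le2$ on $[-1,1]$. Its total mass is $2\kappa\langle w\rangle^2$. Its first three moments in $u$ are $\Delta w$, $v$ and $0$, and its fourth is at most $\eta$. By Taylor's formula, the functional
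$$\mathcal D_w(h)=\int q_1(u;w)\{h(u)-h(0)\}\,du-\Delta wh'(0)-\frac v2h''(0)$$
satisfies, also for Hilbert-valued $h$,
$$\|\mathcal D_w(h)\|\le\eta\sup_{|u|\le\tau}\|h^{(4)}(u)\|.\tag{13}$$

Since $q_1(-u;-w)=q_1(u;w)$, the average $\bar q_1(u)=\mathbb Eq_1(u;Z)$ is even. It is at least $\kappa/(2\tau)$ on $[-\tau,\tau]$. For $z,z'\in I_1$ and $|u|\le\tau$, set
$$c^{(1)}=\omega(z,z')\frac{q_1(u;w)q_1(-u;w')}{\bar q_1(u)}\le\frac{C\kappa\langle w\rangle^3\langle w'\rangle^3}{\tau Q(z)}.\tag{14}$$
Otherwise set $c^{(1)}=0$. These rates are symmetric in the two records.

The second layer produces $\Lambda$ and cancels most of $\mathcal D_w$. Fix a real, even Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Define
$$\Gamma(u)=T\chi(Tu)e^{-10u^2}1\{k>\sqrt n\},\qquad q_2(u;w)=-\mathcal D_w(\Gamma(\cdot-u)).$$
Again $q_2(-u;-w)=q_2(u;w)$, so $\bar q_2(u)=\mathbb Eq_2(u;Z)$ is even. For $z,z'\in I$, set
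$$c^{(2)}=\sum_j\mu_j\frac{o_{r_j}(z,z')}{Q(z')}+\omega(z,z')\{q_2(u;w)+q_2(-u;w')-\bar q_2(u)\},\tag{15}$$
and otherwise set $c^{(2)}=0$. This is symmetric, by reversibility of the semigroup. It vanishes when $k\le\sqrt n$.

We check that (15) is nonnegative when $k>\sqrt n$. By (13) and $\tau T\le1$,
$$|q_2(u;w)|\le C\eta T^5(1+T|u|)^{-2}e^{-9u^2}.$$
Also,
$$o_r(z,z+u)=\varphi_{s_r}(u)\exp\Big\{-\frac{uz}{B^2(1+m_r)}-\frac{s_r^2z^2}{2B^4(1+m_r)^2}\Big\}.$$
For $z\in I$, it follows that
$$c\mu T(1+T|u|)^{-2}e^{-8u^2-2|u|}\le\sum_j\mu_jo_{r_j}(z,z+u)\le C\mu Te^{-7u^2}.$$
For the lower bound, keep only the largest available $j$ with $2^{-j}\ge|u|$, or $j=0$ if $|u|>1$. By (12), for large $C_0$ the first term of (15) dominates the modulus of the second. Hence
$$0\le c^{(2)}\le2\sum_j\mu_j\frac{o_{r_j}(z,z')}{Q(z')}\le\frac{C\mu Te^{-7u^2}}{Q(z')}.\tag{16}$$

**Step 4: a third layer corrects the sample drift.** The first layer has the right drift only on average over the design, and at high SNR its sampling error is too large. Write $u_{ab}=z_b-z_a$, and let $\mathbb E_a$ denote expectation given $\boldsymbol x_a$. For $z_a\in I$, define
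$$d_a=\sum_{b\ne a}c^{(1)}_{ab}u_{ab},\qquad\theta_a=\mathbb E_ad_a-d_a+\Delta w_a1\{z_a\notin I_1\}.$$
We construct symmetric rates $c^{(3)}\ge0$, supported on pairs in $I$ with $|u_{ab}|\le2$, such that
$$\mathbb E\sum_{z_a\in I}\Big[\Big(\sum_bc_{ab}^{(3)}u_{ab}-\theta_a\Big)^2+\Big(\sum_bc_{ab}^{(3)}u_{ab}^2\Big)^2\Big]\le C\Delta^2BL^4,\tag{17}$$
$$\mathbb E\sum_{a<b}c^{(3)}_{ab}\le CL\Delta\sqrt{nB}\,\tau^{-2}.\tag{18}$$

*Moments of $\theta$.* We first show that, for every Borel set $W\subset I$,
$$\mathbb E[\theta_a^2\mid z_a]\le\frac{C\Delta^2}{1+\tau Q(z_a)},\qquad\mathbb E\Big(\sum_{z_a\in W}\theta_a\Big)^2\le C\Delta^2\int_WQ.\tag{19}$$
Both bounds are immediate for the term $\Delta w_a1\{z_a\notin I_1\}$. For the rest, put $J(\boldsymbol x,\boldsymbol x')=c^{(1)}u$. By (14),
$$|J|\le\frac{C\Delta\langle w\rangle^3\langle w'\rangle^3}{\tau Q(z)}1\{|u|\le\tau,\ z\in I_1\}.$$
Given $\boldsymbol x_a$, the summands of $d_a$ are independent. This yields the first bound.

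For the second, let $H=1_W(z)(J-\mathbb E_{\boldsymbol x'}J)$. The Hoeffding decomposition gives
$$\mathbb E\Big\{\sum_{a\ne b}H(\boldsymbol x_a,\boldsymbol x_b)\Big\}^2\le2n^2\mathbb EH^2+n\,\mathbb E\big(n\,\mathbb E_{\boldsymbol x}1_WJ\big)^2.$$
The first term is at most $C\Delta^2\int_WQ$, since $\tau Q\ge1$ on $I_1$. The same holds for the second, because
$$(n\,\mathbb E_{\boldsymbol x}1_WJ)^2\le C\Delta^2\langle w'\rangle^6\,|W\cap[z'-\tau,z'+\tau]|/\tau.$$

*Bins.* For each integer $-R\le j<R$, let $Q_j=Q(j)$. Divide the window $[j,j+1)$ into $2\lceil\min(1/\tau,Q_j/L^2)\rceil$ equal bins. Their width is $h_j\asymp\max(\tau,L^2/Q_j)$, and each has expected count at least $cL^2$.

Let $\mathcal G$ be the event that every bin count is within a factor of two of its mean. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le2ne^{-cL^2}$. On $\mathcal G^c$, set $c^{(3)}=0$. This contributes at most $\Delta^2$ to (17), since $\mathbb E[\theta_a^2\mid z_1,\dots,z_n]\le Cn^2\Delta^2$.

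On $\mathcal G$, we treat the even-numbered and the odd-numbered bins separately, in the same way. Let $G_1,\dots,G_m$ be the sets of records in the bins of one parity, from left to right. A group in window $j$ has size $N_l\asymp Q_jh_j$. Let $\bar\theta_j$ be the mean of $\theta_a$ over the groups in window $j$, and put $\theta_a^\circ=\theta_a-\bar\theta_j$. The partial sums $P_l=\sum_{l'\le l}\sum_{a\in G_{l'}}\theta_a^\circ$ vanish at the end of each window. Define
$$\Xi_j=\max_{l\text{ in window }j}|P_l|+\max_{l\text{ in window }j}\sum_{a\in G_l}|\theta_a^\circ|,$$
with $\Xi_j=0$ for windows outside $I$. Then
$$\mathbb E\sum_{a\text{ in window }j}\theta_a^2\le CL^2\Delta^2/h_j,\qquad\mathbb E\,\Xi_j^21_{\mathcal G}\le CL^2\Delta^2Q_j.\tag{20}$$
The first inequality follows from (19). With Cauchy–Schwarz, it bounds the second maximum in $\Xi_j$. For the first maximum we use the Rademacher–Menshov argument. Split each partial sum of $\theta_a$ into at most $CL$ dyadic blocks of groups, apply Cauchy–Schwarz, and sum (19) over all dyadic blocks. Centering changes a partial sum by at most the modulus of the window total.

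*The rates.* Let $\Psi$ be the piecewise linear function with $\Psi(j)=\Xi_{j-2}+\Xi_{j-1}+\Xi_j+\Xi_{j+1}$ at integers $j$. Let $\Psi_l$ be its value at the left endpoint of the bin of $G_l$, and let $\Phi_l=\Psi_l+P_l$. By construction, $\Phi_l$ is at least the sum of $|\theta_a^\circ|$ over $G_l$, and also over $G_{l+1}$. For $a\in G_l$, define the nonnegative numbers
$$\mathrm{out}_a=(\theta_a^\circ)^++\frac{\Phi_l-\sum_{b\in G_l}(\theta_b^\circ)^+}{N_l},\qquad\mathrm{in}_a=(\theta_a^\circ)^-+\frac{\Phi_{l-1}-\sum_{b\in G_l}(\theta_b^\circ)^-}{N_l},$$
except that $\mathrm{in}_a=0$ on $G_1$ and $\mathrm{out}_a=0$ on $G_m$. For $a\in G_l$ and $b\in G_{l+1}$, set
$$c^{(3)}_{ab}=c^{(3)}_{ba}=\frac{\mathrm{out}_a\,\mathrm{in}_b}{\Phi_l\,u_{ab}},$$
with $0/0=0$. One bin separates consecutive groups, so $u_{ab}\asymp h_j\ge\tau/4$. For $a\in G_l$ with $1<l<m$,
$$\sum_bc^{(3)}_{ab}u_{ab}=\mathrm{out}_a-\mathrm{in}_a=\theta_a-\bar\theta_j+\frac{\Psi_l-\Psi_{l-1}}{N_l}.$$

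Put $\Xi_j^*=\sum_{|i-j|\le3}\Xi_i$. The last fraction is at most $C\Xi_j^*/Q_j$ in modulus. For every group,
$$\sum_bc^{(3)}_{ab}u_{ab}^2\le Ch_j(\mathrm{out}_a+\mathrm{in}_a)\le Ch_j|\theta_a^\circ|+C\Xi_j^*/Q_j.$$
By (19) and (20), each window contributes at most $CL^2\Delta^2$ to (17). Each end group contributes at most a further $C\,\mathbb E\,\Xi_j^{*2}1_{\mathcal G}\le CL^4\Delta^2$, since $Q_j\le CL^2$ there. As $R\le B\sqrt{2L}$, this proves (17).

Each window has at most $C/\tau$ groups, so the total rate is at most $C\tau^{-2}\sum_j\Xi_j^*$. Now (18) follows from (20) and $\sum_j\sqrt{Q_j}\le C\sqrt{nB}$.

**Step 5: the errors in Lemma A.4.** We show that
$$\mathbb E(\mathcal E_1+\mathcal E_2)\le Cn\eta^2e^{-T^2/25}+C\Delta^2BL^4\le Cc_0^2.\tag{21}$$
The second inequality is (8) and (9). Below, $F=F_t$ and its derivatives are evaluated at $z_a$, and the norm is $\|\cdot\|_a$.

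For $z_a\in I$, let
$$A_a=\sum_bc^{(1)}_{ab}(f_b-f_a),\qquad\tilde A_a=A_a-d_aF',\qquad M_a=\sum_bc^{(2)}_{ab}(f_b-f_a).$$
The function inside the norm in $\mathcal E_1$ equals
$$\Big\{\sum_bc^{(3)}_{ab}(f_b-f_a)-\theta_aF'\Big\}+(\tilde A_a-\mathbb E_a\tilde A_a)+(M_a-\mathbb E_aM_a)+Y_a,$$
where
$$Y_a=\mathbb E_aA_a+\mathbb E_aM_a+\Delta w_a1\{z_a\notin I_1\}F'-\partial_tf_a.$$

*The first three terms and $\mathcal E_2$.* Lemma A.5 and Cauchy's estimates give $\|F'\|+\|F''\|\le C$, and $\|f_b-f_a-u_{ab}F'\|\le Cu_{ab}^2$ for $|u_{ab}|\le2$. So (17) controls the term in braces. The next two terms are centered sums that are independent given $\boldsymbol x_a$. They are controlled by the following consequences of (14), (16) and symmetry:
$$\mathbb E\sum_{a\ne b}(c^{(1)}_{ab})^2u_{ab}^4\le CR\Delta^2,\qquad\mathbb E\sum_{a\ne b}(c^{(2)}_{ab})^2e^{2u_{ab}^2}\le CR\mu^2T^2.$$
These two bounds and (17) also control $\mathcal E_2\le\sum_{a<b}c_{ab}^2(e^{u_{ab}^2}-1)^2$. All these contributions are at most $C\Delta^2BL^4$.

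*The term $Y_a$.* Let $h(u)=e^{-\lambda u}\{F(z_a+u)-F(z_a)\}$. Then $h(0)=0$, $h'(0)=F'$ and $h''(0)/2=\mathcal NF$. Ignore for now the restrictions $z'\in I_1$ and $z'\in I$ on the partner record. Integrating over the partner and using (12), we obtain
$$\mathbb E_aA_a=\{\Delta w_aF'+v\mathcal NF+\mathcal D_{w_a}(h)\}1\{z_a\in I_1\},\qquad\mathbb E_aM_a=\Lambda F-\mathcal D_{w_a}(\Gamma*h).$$
By (10), $Y_a=\mathcal D_{w_a}(h-\Gamma*h)$ on $I_1$. We claim that
$$\|\mathcal D_w(h-\Gamma*h)\|\le C\eta e^{-T^2/50}.\tag{22}$$

By Lemma A.5, $g=h^{(4)}$ is entire and $\|g(\zeta)\|\le Ce^{|\zeta|^2}$. If $k\le\sqrt n$, then $T=1$ and $\Gamma=0$, so (22) follows from (13). Otherwise, fix $|u_0|\le1$ and let $G(\zeta)=e^{-10\zeta^2}g(u_0-\zeta)$. Then $\|G(x+iy)\|\le Ce^{-8x^2+11y^2}$, and shifting the contour gives $\|\hat G(\xi)\|\le Ce^{-\xi^2/44}$. Hence
$$\|(\Gamma*g-g)(u_0)\|=\Big\|\frac1{2\pi}\int\{\hat\chi(\xi/T)-1\}\hat G(\xi)\,d\xi\Big\|\le Ce^{-T^2/50}.$$
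With (13), this proves (22), which accounts for the first term of (21).

On $I\setminus I_1$ we have $Y_a=-v\mathcal NF-\mathcal D_{w_a}(\Gamma*h)$. Its norm is at most $C(v+\eta)\le C\Delta\tau$. By (11), these records contribute at most $C\Delta^2B$.

Now restore the restrictions. The restriction $z'\in I_1$ affects only records in $I_1$ within $\tau$ of its boundary. Their expected number is at most $CL^2$, and each $Y_a$ changes by at most $C\Delta\langle w_a\rangle^2$. The restriction $z'\in I$ changes $Y_a$ by at most $C\mu Te^{-(R-|z_a|)^2}$. Since $Q(z)\le CL^2e^{2(R-|z|)}$ on $I$, the two changes together contribute at most $C\Delta^2L^4$.

*Records outside $I$.* These take part in no swaps, so their error is $\|\partial_tf_a\|$. We have $s_{r_j}\le1/4$ and $1-m_{r_j}\le1/(16B^2)$. Lemma A.5 and (10) therefore give
$$\|\partial_tf_a\|\le C(\Delta|w_a|+v+\mu)e^{z_a^2/(2B^4)}.$$
By (8) and (11), their contribution is at most $C\Delta^2BL^4$. This completes the proof of (21).

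**Step 6: the two mechanisms.** Run the swaps with rates $c_{ab}(t)$, starting from correctly matched data with parameters $(\boldsymbol\beta',\sigma')$. The rates depend only on $\boldsymbol X$, and permuting i.i.d. noise does not change its law. The output therefore follows model (1). By Lemma A.4 and (21), its law is within $Cc_0$ in total variation of the law under which $\boldsymbol y\mid\boldsymbol X\sim\prod_af_a^1$. By (14), (16) and (18), the expected number of swaps is at most
$$C(n\kappa+n\mu+L\Delta\sqrt{nB}\,\tau^{-2})\le Cc_0K,$$
where we used (8) and (9).

For the other mechanism, start from correctly matched data with parameters $(\boldsymbol\beta,\sigma)$. Their conditional densities are $O_vF_0(z_a(1))$. Freeze $z_a=z_a(1)$, and swap pairs in $I$ at the rates given by the first term of (15). Apply Lemma A.4 to the path $e^{t\Lambda}O_vF_0(z_a)$, which also ends at $f_a^1$.

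Without the restriction to $I$, the conditional mean action of these swaps is exactly $\Lambda$. The only errors are the fluctuation of $M_a$, the restriction to $I$, the records outside $I$, and $\mathcal E_2$. The estimates of Step 5 apply to each, so the total variation error is again at most $Cc_0$. The expected number of swaps is at most $2n\mu\le Cc_0k$, and there are none if $k\le\sqrt n$.

Finally, replace the first permutation by the identity if it moves more than $K$ indices. Do the same for the second if it moves more than $k$. Each swap moves at most two indices, so by Markov's inequality each replacement has probability at most $Cc_0$. We obtain $\nu'\in\mathcal M_K$ and $\nu\in\mathcal M_k$ with $\mathrm{TV}(P_{\boldsymbol\beta,\sigma,\nu},P_{\boldsymbol\beta',\sigma',\nu'})\le Cc_0$. Choose $c_0=\delta/C$. □

## D Proofs of Theorem 4.1 and Corollary 4.4

*Proof of Theorem 4.1.* The upper bound follows from Theorem 4.2. For the lower bound, take $\beta_1=0$ and $\mathrm{SNR}=\max(S,L)$. Apply Theorem 4.3 with $\delta=1/4$ and $\boldsymbol u$ the first coordinate vector. Under $P_{\boldsymbol\beta,\sigma,\nu}$, an honest interval contains both $\beta_1$ and $\beta_1'$ with probability at least $3/4-2\alpha>\alpha$. Hence $\ell^*\ge|\beta_1'-\beta_1|/\sigma$. It remains to note that $\max(S,L)^{-1/4}L^{-2}\ge(1+S)^{-1/4}L^{-3}$. □

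*Proof of Corollary 4.4.* Apply Theorem 4.3 with $k=0$ and any fixed $\delta$. We have $\sqrt n\,\rho(0,K)=(K/\sqrt n)^{3/4}\to\infty$ and $\sqrt n\,\mathrm{SNR}^{-1/4}L^{-2}\ge L^{1/4}\to\infty$. On correctly matched data, the interval therefore contains $\beta_1'$ with probability $o(1)$. Under $P_{\boldsymbol\beta',\sigma',\nu'}$ its coverage is at most $\delta+o(1)$, and $\delta$ is arbitrary. □
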